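\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\F}{\mathcal F_\alpha}
\newcommand{\E}{\mathbb E}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Negative transfer without task mismatch: limits of Bayesian pooling in regression and offline Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Pooling source and target data is usually regarded as harmless when the two tasks have the same Q-function. We show that this fails for Bayesian nonparametric methods once the state has dimension $d\ge2$ and the source states may be placed arbitrarily. Let the common function be $\alpha$-H\"older with $\alpha>1$. We first prove that no prior on a H\"older ball, Gaussian or not, gives a posterior that both contracts at the optimal rate on the source states and remains consistent on the target. A simple non-Bayesian estimator does both. We then quantify the damage for multi-task Gaussian processes of regularity $\nu>1$. If $\alpha<\nu+(d-1)/2$, then $N$ correctly labeled source observations can raise the target risk to order $N^{1-2\alpha/(2\nu+d-1)}$, for every such prior and every positive task correlation. The threshold and the exponent are both optimal. Above the threshold, we construct a Gaussian prior whose posterior standard deviation controls its bias for every design. Below it, pessimistic scores are not lower confidence bounds, and fitted Q-iteration can diverge at every discount factor despite Bellman completeness. An inverse theorem for individual functions shows that unbounded negative transfer can occur for almost every draw from a Mat\'ern prior itself.
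\end{abstract}

\section{Introduction}

Offline reinforcement learning often supplements a small target dataset with observations from source tasks. The familiar danger is negative transfer caused by differences between tasks, and current theory is organized around the size of those differences \citep{chen,luo,chakraborty}. A more basic question remains when the differences vanish. A source may have exactly the same Q-function as the target and differ only in the states that it visits. Does conditioning on such data preserve what the target data have already established?

\citet{guo} studies transfer for offline Q-learning through multi-task Gaussian processes (GPs) with the separable covariance of \citet{bonilla}. In a Gaussian sequence experiment, that work obtains the target-only contraction rate under a full-rank task covariance, uniformly in the source precision, and the pooled minimax rate under a shared function. It also shows that additional data cannot increase prior-averaged risk. It leaves open the passage from the sequence experiment to sampled states and the calibration of the pessimistic score. Its analysis of Bellman bootstrapping is restricted to finite-rank kernels. A sequence experiment spreads the information of every task evenly over the state space. We remove this feature and find an obstruction to all three extensions.

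Existing GP theory does not decide the question. Contraction rates for fixed designs are usually measured on the design itself \citep{vdvvz}, and the coverage obtained from undersmoothing by \citet{knapik} concerns sequence models. Under covariate shift, \citet{ma} prove that kernel ridge regression is minimax optimal when the truth lies in the reproducing kernel Hilbert space (RKHS). A fixed prior of matching smoothness operates outside that regime. Error bounds outside the RKHS \citep{nww,wynne} deteriorate with the mesh ratio of the design, and the confidence bounds of \citet{bogunovic} add a term that grows with the sample size. These are upper bounds. On the negative side, \citet{vazquez} relate inconsistency of kriging on continuous functions to unbounded Lebesgue constants. \citet{amortila} use a two-element class to show that least squares can amplify misspecification by the density ratio. In contrast, our model is correctly specified, the truth can have any finite smoothness, and the first lower bound holds for all priors.

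The closest conceptual predecessor is the example of \citet{robins}, developed further by \citet{ritov}. There, priors that ignore the sampling design fail to estimate a functional of an insufficiently smooth function. Here the failure is inconsistency for a smooth function that the target data alone would recover. Our designs lie close to a hypersurface. Each point is displaced slightly to one side, so that a fine ripple along the surface is mistaken for a slope across it. \citet{lattimore} uses a related correlation between a hidden coordinate and the residuals, with covariates that adapt to the noise. Our designs are deterministic.

There are four contributions. First, Theorem~\ref{t:all} shows that efficient use of the source and consistency on the target are incompatible for every prior on differentiable functions, including hierarchical priors and priors tuned to both sample sizes. Second, Theorems~\ref{t:class} and~\ref{t:tree} determine the optimal exponent of negative transfer for regular Gaussian priors and locate the threshold for safety at $\alpha=\nu+(d-1)/2$. Third, Theorem~\ref{t:ind} bounds the worst-case risk at an individual function from both sides. Fourth, Theorem~\ref{t:rl} and Corollary~\ref{c:safe} give the consequences for pessimism and fitted Q-iteration.

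Section~2 describes the model. Section~3 treats arbitrary priors, Section~4 gives the Gaussian lower bounds, and Section~5 gives the matching construction. Proofs are collected in the appendices.

\section{Preliminaries and problem setup}

\subsection{Notation}

Throughout, $d\ge2$, $\alpha>1$ and $\X=[0,1]^d$. We write $x=(x_1,x')$, and $e_1$ is the first coordinate vector. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ is the norm of $L^2(\X)$. A design $X$ is a finite multiset of $|X|$ points of $\X$, and $\|u\|_X^2=\sum_{x\in X}u(x)^2$. For $\nu>1$, the norm $\|u\|_{C^\nu}$ is the maximum of the supremum norms of the derivatives of order less than $\nu$ and the H\"older seminorms of the highest ones. The unit ball of $C^\alpha(\X)$ is $\F$. We put $\|u\|_{C^1}=\max\{\|u\|_\infty,\max_i\|\partial_iu\|_\infty\}$, and $\|u\|_\Lip$ is the sum of $\|u\|_\infty$ and the Lipschitz constant. Unnumbered constants $c,C>0$ may change between occurrences.

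We use two elementary facts. If $\psi$ is smooth and compactly supported, $r\le1$, and the summands below have disjoint supports, then
\begin{equation}\label{e:bump}
\Big\|\sum_i v_i\,\psi\big((\cdot-z_i)/r\big)\Big\|_{C^\alpha}\le Cr^{-\alpha}\max_i|v_i|.
\end{equation}
If $P$ is a polynomial of degree less than $\nu$ and $|u(y)-P(y)|\le A|y-x|^\nu$ on $\X$, then
\begin{equation}\label{e:interp}
|P(x)|+|\nabla P(x)|\le C\big(t^{-1-d/2}\|u\|_2+t^{\nu-1}A\big),\qquad 0<t\le1.
\end{equation}
The latter follows from equivalence of norms for polynomials on a subcube of side $t$ containing $x$.

\subsection{Transfer between identical tasks}

The target design $X_0$ has $n\ge1$ points, and the source design $X$ has at most $N$ points. At each point $x_i$ of either design we observe
\begin{equation}\label{e:model}
Y_i=f(x_i)+\xi_i,\qquad \xi_i\stackrel{\mathrm{iid}}{\sim}\mathcal N(0,1).
\end{equation}
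In offline Q-learning, $f=Q_*(\cdot,a)$ for a fixed action $a$, and \eqref{e:model} is the oracle Bellman response with Gaussian innovations. It is directly observed when the discount factor is zero. Thus \eqref{e:model} contains no task mismatch, bootstrap error or temporal dependence. Bootstrapping is restored in Section~\ref{s:rl}.

\subsection{Multi-task Gaussian process regression}

Let $k$ be a bounded measurable kernel with separable RKHS $\HH$, and assume that no nonzero element of $\HH$ vanishes almost everywhere. The target and source functions receive a centered GP prior with covariance $k$ within tasks and $\varrho k$ across tasks, where $0<\varrho\le1$. The value $\varrho=1$ gives the shared-function model. The norm of the joint RKHS satisfies $\|h_j\|_\HH\le\|(h_0,h_1)\|$ and $\|(h,h)\|^2\le2\|h\|_\HH^2$.

Let $\mu(x)=\sum_iw_i(x)Y_i$ and $\sigma(x)$ be the posterior mean and standard deviation of the target function. The target risk is
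\[
R(f,X)=\E_f\|\mu-f\|_2^2,\qquad R_N=\sup_{f\in\F}\ \sup_{|X|\le N}R(f,X).
\]
Since $\sigma^2(x)$ is the smallest prior mean squared error of a linear predictor,
\begin{equation}\label{e:var}
\operatorname{Var}_f\mu(x)=\sum_iw_i(x)^2\le\sigma^2(x)\le k(x,x).
\end{equation}
The expected posterior means $(\bar\mu_0,\bar\mu_1)$ of the target and source functions minimize
\[
J_X(h_0,h_1)=\|(h_0,h_1)\|^2+\|h_0-f\|_{X_0}^2+\|h_1-f\|_X^2 .
\]
Eliminating the source residuals from the normal equations gives
\begin{equation}\label{e:link}
\varrho\bar\mu_1=\bar\mu_0-(1-\varrho^2)\sum_{x\in X_0}(f-\bar\mu_0)(x)\,k(\cdot,x).
\end{equation}

\begin{definition}[Regular prior]\label{d:reg}
Let $\nu>1$. The prior is \emph{$\nu$-regular} if, after a permutation of coordinates, there is a Lipschitz graph $\Sigma=\{(\phi(z),z):z\in U\}\subset\X$ over a set $U\subset\mathbb R^{d-1}$ of positive measure with the following properties.
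\begin{enumerate}
\item[(i)] For every $x\in\Sigma$ and $h\in\HH$ there is a polynomial $P$ of degree less than $\nu$, with coefficients bounded by $C\|h\|_\HH$, such that $|h(y)-P(y)|\le C\|h\|_\HH|y-x|^\nu$ on $\X$.
\item[(ii)] There are $c_0,t_0>0$ and $g\in\HH$ vanishing on $\Sigma$ such that $x+te_1\in\X$ and $g(x+te_1)/t\ge c_0$ for $x\in\Sigma$ and $0<|t|\le t_0$.
\end{enumerate}
\end{definition}

Condition (i) holds whenever $\HH\subset C^\nu$. By the implicit function theorem, (ii) then holds as soon as the ratio of two elements of $\HH$ is defined and nonconstant on some ball. The Mat\'ern kernel of smoothness $\nu$ has $\HH=H^{\nu+d/2}(\X)$ with equivalent norms \citep[Chapter~10]{wendland}. It is therefore $\nu$-regular for noninteger $\nu>1$, and $\Sigma$ may be any interior slice $\{x_1=t\}$. The squared exponential kernel is $\nu$-regular for every $\nu>1$.

\section{Posterior contraction under arbitrary priors}

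Transfer has two aims: to learn accurately where the source has data, and to retain what the target data reveal elsewhere. Put
\[
\varepsilon_N=N^{-\alpha/(2\alpha+d-1)},
\]
and let $\mathcal D_N$ be the class of designs with at most $N$ points, all within distance $\varepsilon_N$ of the hyperplane $\{x_1=1/2\}$. These designs are effectively $(d-1)$-dimensional, and $\varepsilon_N$ is the minimax rate in that dimension \citep{stone}. In this section $\Pi$ is an arbitrary prior for $f$ in \eqref{e:model}. It may depend on $X_0$, $N$ and $\alpha$, but not on the source locations.

\begin{theorem}[No prior is both efficient and safe]\label{t:all}
There is $c=c(d,\alpha)>0$ with the following property. Suppose that $0<\varepsilon\le c$ and
\begin{equation}\label{e:range}
n/c\le N\varepsilon^2\le c\,(N/n)^{(d-1)/(2\alpha)}.
\end{equation}
For every target design of size $n$ and every prior $\Pi$ on $C^1(\X)$, there are $f\in\F$ and $X\in\mathcal D_N$ such that
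\[
\E_f\,\Pi\Big(h:\ \|h-f\|_X^2\le N\varepsilon^2,\ \ \|h-f\|_{C^1}\le\tfrac1{20}\ \Big|\ Y\Big)\le\frac23 .
\]
\end{theorem}

\begin{corollary}[Separation between Bayesian and non-Bayesian transfer]\label{c:sep}
(a) For all $B,L\ge1$ there are $c_B,C_L>0$ such that, if $N\ge C_Ln^{(2\alpha+d-1)/(d-1)}$, every prior on $\{\|h\|_{C^\alpha}\le B\}$ satisfies
\[
\inf_{f\in\F,\ X\in\mathcal D_N}\E_f\,\Pi\big(\|h-f\|_X^2\le L^2N\varepsilon_N^2,\ \ \|h-f\|_2\le c_B\mid Y\big)\le\frac23 .
\]
(b) Let $X_0$ be a regular grid and $\delta>0$. There are $C=C(d,\alpha,\delta)$ and an estimator $\widehat f$ such that, for all $f\in\F$ and $X\in\mathcal D_N$, with probability at least $1-\delta$,
\[
\|\widehat f-f\|_X^2\le CN\varepsilon_N^2,\qquad\|\widehat f-f\|_2\le Cn^{-\alpha/(2\alpha+d)}.
\]
\end{corollary}

\noindent See Appendix~\ref{a:all} for both proofs. The radius $c_B$ does not depend on $n$ or $N$. Hence a posterior that always attains the optimal rate on the source is inconsistent on the target, in the uniform sense, even as $n\to\infty$. Logarithmic slack in the source rate does not help when $N$ is a larger power of $n$. Indeed, for fixed $n$ and large $N$, condition \eqref{e:range} covers $\varepsilon=N^{-\nu/(2\nu+d-1)}$ for every positive $\nu>\alpha-(d-1)/2$. The theorem concerns posteriors that pool the data. A selection step can avoid the failure by discarding the source, at the price of the source rate.

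\section{Negative transfer under multi-task Gaussian processes}

\subsection{Worst-case target risk}

For Gaussian priors, the target error grows at a polynomial rate. Define
\[
\theta=\theta(\alpha,\nu)=1-\frac{2\alpha}{2\nu+d-1},
\]
which is positive exactly when $\alpha<\nu+(d-1)/2$.

\begin{theorem}[Unbounded negative transfer]\label{t:class}
Suppose that $\theta>0$.

(a) For every $\nu$-regular prior, every $\varrho\in(0,1]$ and every target design, there is $c>0$ such that $R_N\ge cN^\theta$ for all large $N$.

(b) For a Mat\'ern prior of noninteger smoothness $\nu>1$ with $\varrho=1$, there are $c,C>0$, depending only on $k$ and $\alpha$, such that for every target design of size $n$ and all $N\ge Cn$,
\[
R_N\ge c\,n^{-2\alpha/(2\nu+d)}\,(N/n)^\theta .
\]
\end{theorem}

\noindent Appendix~\ref{a:class} contains the proof. Consider the matched prior $\nu=\alpha$. In the sequence experiment, pooling multiplies the target-only risk $n^{-2\alpha/(2\alpha+d)}$ by a factor of order $(N/n)^{-2\alpha/(2\alpha+d)}$ \citep[Theorem~6]{guo}. With sampled states, the factor can instead be $(N/n)^{(d-1)/(2\alpha+d-1)}$, so harm begins when $N$ is a constant multiple of $n$. Part (a) shows that a full-rank task covariance gives no protection. Thus the uniformity in source precision in Theorem~4 of \citet{guo} is specific to the sequence experiment.

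\subsection{Risk at an individual truth}

In Theorem~\ref{t:class}, the unfavorable truth changes with $N$. To study a fixed truth, define its fitting cost on a set $A\subseteq\X$ by
\[
\Phi_N(f;A)^2=\sup_{Z\subset A,\ |Z|\le N}\ \min_{h\in\HH}\big\{\|h\|_\HH^2+\|f-h\|_Z^2\big\}.
\]
The inner minimum is the quadratic term $f_Z^\top(\mathbf K_Z+\mathbf I)^{-1}f_Z$ of the marginal likelihood, where $\mathbf K_Z$ is the Gram matrix. It is at most $\|f\|_\HH^2$ when $f\in\HH$.

\begin{theorem}[Inverse theorem for safe pooling]\label{t:ind}
Suppose that the prior is $\nu$-regular and $\HH\subset C^\nu(\X)$. Fix $\varrho$, $X_0$ and a Lipschitz function $f$, and set $q=(2\nu+d)/(2\nu-2)$. There are $c,C>0$ such that, for all $N\ge2$,
\[
c\,\frac{\Phi_N(f;\Sigma)}{(\log N)^q}-C\ \le\ \sup_{|X|\le N}R(f,X)^{1/2}\ \le\ C\,\Phi_N(f;\X)+C .
\]
\end{theorem}

\begin{corollary}[Two fixed truths]\label{c:ex}
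Take a Mat\'ern prior of noninteger smoothness $\nu>1$, and fix $\varrho$ and $X_0$.

(a) If $f(x)=|x-x_*|$ for an interior point $x_*$, then $\sup_{|X|\le N}R(f,X)=N^{1-1/\nu+o(1)}$.

(b) For almost every $f\sim\mathcal{GP}(0,k)$, we have $\sup_{|X|\le N}R(f,X)\ge N^{(d-1)/(2\nu+d-1)-o(1)}$.
\end{corollary}

\noindent See Appendix~\ref{a:ind} for the proofs. Bounded risk over all source designs thus requires the restriction of $f$ to $\Sigma$ to lie in the restricted RKHS up to logarithmic factors. For the planar Mat\'ern-$3/2$ kernel and a distance-to-goal function, the worst-case risk is $N^{1/3+o(1)}$. Part (b) is compatible with the prior-averaged transfer gain of \citet{guo}, because the unfavorable design depends on the draw.

\subsection{Pessimism and Bellman bootstrapping}\label{s:rl}

Fix a pessimism coefficient $\beta\ge0$. In a Markov decision process with one action and discount factor $\gamma\in(0,1)$, draw an independent reward and successor $(r_i,S_i')$ at each design point $x_i$. Pessimistic GP fitted Q-iteration with unit working variance is
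\begin{equation}\label{e:fqi}
\widehat Q_0=0,\qquad
\widehat Q_e(x)=\sum_iw_i(x)\big\{r_i+\gamma(\widehat Q_{e-1}-\beta\sigma)(S_i')\big\}.
\end{equation}

\begin{theorem}[Invalid pessimism and divergent iteration]\label{t:rl}
Fix $\gamma\in(0,1)$. Under the conditions of Theorem~\ref{t:class}(a), there are $c,C>0$ such that the following hold for all large $N$.

(a) There are $f\in\F$ and $|X|\le N$ such that, in model \eqref{e:model} and for every $\beta\le cN^{\theta/2}$, the set $\{\mu-\beta\sigma\ge f+cN^{\theta/2}\}$ has expected volume at least $c$.

(b) Let $\varrho=1$. There are $|X|\le N$ and a Markov decision process, common to both tasks, such that $Q_*=0$ and the Bellman operator maps $\F$ into $\F$, but for every $\beta$ the norms $\|\widehat Q_e\|_\infty$ diverge geometrically with probability at least $1-CN^{-\theta}$.
\end{theorem}

\noindent Appendix~\ref{a:rl} contains the proof. Divergence of fitted value iteration for particular features is classical \citep{tsitsiklis}, and \citet{chowdhary} give sufficient conditions for convergence with GPs. Part (b) applies to every regular prior below the threshold, every discount factor and every target design, however dense.

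\section{Design-uniform calibration and the sharp threshold}

We match the lower bound with a multiscale Gaussian model on a tree, of the kind introduced by \citet{chou}. Let $D=\lceil\alpha\rceil-1$, and let $\mathcal P$ be the space of polynomials of degree at most $D$. For a cube $Q$, let $\langle\cdot,\cdot\rangle_Q$ be the $L^2$ inner product under the uniform distribution on $Q$, with norm $\|\cdot\|_Q$. Given an integer $b\ge2$, let $\mathcal Q_j$ partition $\X$ into cubes of side $b^{-j}$. Fix $\nu>0$ and an initial level $j_0\ge0$, and define
\begin{equation}\label{e:tree}
W=\sum_{j\ge j_0}a_j\sum_{Q\in\mathcal Q_j}G_Q\mathbf 1_Q,\qquad
a_{j_0}=1,\qquad a_j=b^{-j_0\alpha-(j-j_0)\nu}\quad(j>j_0),
\end{equation}
where the $G_Q$ are independent standard Gaussian elements of $(\mathcal P,\|\cdot\|_Q)$. In this section $\varrho=1$.

\begin{theorem}[Calibration for every design]\label{t:tree}
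Consider the prior \eqref{e:tree}.

(a) If $\alpha>\nu+(d-1)/2$ and $b\ge b_0(d,\alpha,\nu)$, there is $\kappa=\kappa(d,\alpha,\nu,b)$ such that
\[
|\E_f\mu(x)-f(x)|\le\kappa\,\sigma(x)
\]
for all $f\in\F$, all $x\in\X$, all $j_0$, and all target and source designs.

(b) If $\alpha\le\nu+(d-1)/2$, $j_0=0$, $\epsilon>0$ and $b\ge b_0(d,\alpha,\nu,\epsilon)$, then $R_N\le C(n+N)^{\theta+\epsilon}$.

(c) If $j_0=0$, the prior is $\nu'$-regular for every $1<\nu'<\nu$.
\end{theorem}

\begin{corollary}[Optimal exponent of negative transfer]\label{c:sharp}
For every $\nu>1$ and every target design,
\[
\inf_{\nu\text{-regular priors}}\ \limsup_{N\to\infty}\frac{\log(1+R_N)}{\log N}
=\max\Big\{0,\ 1-\frac{2\alpha}{2\nu+d-1}\Big\}.
\]
A $\nu$-regular prior with $\sup_NR_N<\infty$ exists if $\alpha>\nu+(d-1)/2$, and none exists if $\alpha<\nu+(d-1)/2$.
\end{corollary}

\begin{corollary}[Safe transfer and valid pessimism]\label{c:safe}
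In the setting of Theorem~\ref{t:tree}(a), let $f\in\F$ and $x\in\X$. For all designs and all $t>0$,
\[
\mathbb P_f\big(|\mu(x)-f(x)|>(\kappa+t)\sigma(x)\big)\le2e^{-t^2/2}.
\]
If $X_0$ is a regular grid, $n$ is large and $b^{j_0}\asymp n^{1/(2\alpha+d)}$, then for every source design
\[
\E_f\{\mu(x)-f(x)\}^2\le Cn^{-2\alpha/(2\alpha+d)}.
\]
If the source contains a regular grid of $N'\ge n$ points, this bound improves by the factor $(n/N')^{2\nu/(2\nu+d)}$, whatever its remaining points are.
\end{corollary}

\noindent These results are proved in Appendix~\ref{a:tree}. In a sequence model, any amount of undersmoothing suffices for conservative credible sets \citep{knapik}. For arbitrary designs, regular priors must be undersmoothed by $(d-1)/2$ derivatives, and for a suitable prior any larger amount suffices. Membership of the truth in a Mat\'ern RKHS would require $d/2$ derivatives. We do not settle the endpoint $\alpha=\nu+(d-1)/2$, or the behavior of the Mat\'ern prior itself between these two values. All lower bounds are worst-case statements about source locations and do not describe a typical random design.

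\appendix
\numberwithin{equation}{section}

\section{Proofs for arbitrary priors}\label{a:all}

\subsection{Proof of Theorem~\ref{t:all}}

\emph{Step 1: two truths and a design.}
Put $\delta=1/10$. Let $1/r$ be the smallest positive integer for which $K=r^{1-d}\ge1600N\varepsilon^2$. Then $K\le CN\varepsilon^2\le N$ for small $c$. Put $p=\lfloor N/K\rfloor$, and let $z_1,\dots,z_K$ be the centers of the grid cubes of side $r$ in $[0,1]^{d-1}$. Fix a smooth $\psi$ supported in $(-1/2,1/2)^{d-1}$ with $\psi(0)=1$. For $s\in\{\pm1\}^K$, define
\[
g(x)=\tfrac12\big(x_1-\tfrac12\big),\qquad
f_s(x)=\eta\sum_is_i\,\psi\big((x'-z_i)/r\big),\qquad
\eta=\min\{\varepsilon/2,\ c_1r^\alpha\}.
\]
By \eqref{e:bump}, we can choose $c_1\le1/2$ so that $f_s$ and $g-f_s$ belong to $\F$. Let $x_i^\pm=(1/2\pm2\eta,z_i)$, and let $X_s$ contain $p$ copies of each $x_i^{s_i}$. Then
\begin{equation}\label{e:coin}
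f_s=g\quad\text{on }X_s.
\end{equation}
Also $X_s\in\mathcal D_N$, because $2\eta\le\min\{\varepsilon,(N\varepsilon^2)^{-\alpha/(d-1)}\}\le\varepsilon_N$. Put $\tau=\sqrt p\,\eta$ and $T=K\tau^2\ge N\eta^2/2$. By \eqref{e:range}, both $K$ and $T/n$ exceed any prescribed constant once $c$ is small enough.

For a function $h$, put $h_i^{\rm e}=\{h(x_i^+)+h(x_i^-)\}/2$ and $h_i^{\rm o}=\{h(x_i^+)-h(x_i^-)\}/2$, so that $h(x_i^{s_i})=h_i^{\rm e}+s_ih_i^{\rm o}$. Define the following sets, which do not depend on $s$:
\[
A_j=\big\{h:\ \|h\|_\infty\le2,\ \ \|\partial_1(h-jg)\|_\infty\le\delta/2,\ \ \sqrt p\,|h^{\rm e}|\le\delta\sqrt K\big\},\qquad j=0,1.
\]
For the design $X_s$, the event in the theorem is contained in $A_0$ when $f=f_s$, and in $A_1$ when $f=g-f_s$. The first two constraints are immediate because $\partial_1f_s=0$. They give $|h_i^{\rm o}|\le2\eta$. Since $|f|\le\eta$ on $X_s$, we also get
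$\sqrt p\,|h^{\rm e}|\le\sqrt N(\varepsilon+3\eta)\le\delta\sqrt K$.
We may therefore assume that $\Pi(A_0)$ and $\Pi(A_1)$ are positive.

\emph{Step 2: comparison of marginal likelihoods.}
Let $s$ be uniform and independent of the noise, and use the same noise under both truths. The average source response at $x_i^{s_i}$ is $f(x_i^{s_i})+\zeta_i/\sqrt p$, where $\zeta\sim\mathcal N(0,\mathbf I_K)$. Define
\[
I_j(f)=\int_{A_j}\exp\Big\{-\frac12\sum_i\big(\zeta_i+\sqrt p\,(f-h)(x_i^{s_i})\big)^2\Big\}\,\Pi(dh).
\]
We claim that, with probability at least $1-C/K-C/T$,
\begin{equation}\label{e:occam}
I_0(f_s)\le e^{-T/4}I_0(0),\qquad I_1(g-f_s)\le e^{-T/4}I_1(g).
\end{equation}
Condition on $\zeta$ with $|\zeta|\le1.9\sqrt K$, an event of probability at least $1-C/K$. For $h\in A_0$, put $u=\zeta-\sqrt p\,h^{\rm e}$ and $v=\sqrt p\,h^{\rm o}$. Then $|u|\le2\sqrt K$ and $|v_i|\le\delta\tau$. Write $uv$ for the coordinatewise product and set $y=\tau\sqrt p\,h^{\rm e}+uv$. We have
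\[
|uv|\le2\delta\sqrt T,\qquad|y|\le3\delta\sqrt T.
\]
The exponents in $I_0(0)$ and $I_0(f_s)$ are, respectively,
\[
-\tfrac12|u|^2+\langle s,uv\rangle-\tfrac12|v|^2
\quad\text{and}\quad
-\tfrac12|u|^2-\tau\langle s,\zeta\rangle+\langle s,y\rangle-\tfrac12\sum_i(\tau-v_i)^2 .
\]
Let $\bar\E$ denote expectation under the probability measure proportional to $e^{-|u|^2/2}\mathbf 1_{A_0}\Pi$. This measure does not depend on $s$. Jensen's inequality in the denominator gives
\[
\log\frac{I_0(f_s)}{I_0(0)}\le-\frac{(1-\delta)^2-\delta^2}{2}\,T-\tau\langle s,\zeta\rangle-\langle s,\bar\E(uv)\rangle+\log\bar\E e^{\langle s,y\rangle}.
\]
The two linear terms have mean zero and variance at most $4T$ over $s$. Moreover, $\E_s\bar\E e^{\langle s,y\rangle}\le e^{9\delta^2T/2}$. By the inequalities of Chebyshev and Markov, with probability at least $1-C/T$ each linear term is at most $T/30$ and the logarithm is at most $9\delta^2T/2+T/30$. The right side is then at most $(-0.4+0.045+0.1)T<-T/4$. For $A_1$, apply the same calculation to $h-g$, using $(h-g)^{\rm e}=h^{\rm e}$ and replacing $\tau$ by $-\tau$. This proves \eqref{e:occam}.

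\emph{Step 3: conclusion.}
By \eqref{e:coin}, $I_0(0)=I_0(g-f_s)$ and $I_1(g)=I_1(f_s)$. Hence \eqref{e:occam} implies
\begin{equation}\label{e:prod}
\frac{I_0(f_s)}{I_1(f_s)}\cdot\frac{I_1(g-f_s)}{I_0(g-f_s)}\le e^{-T/2}.
\end{equation}
Let $\xi^{(0)}$ be the target noise vector and put $\Omega=|\xi^{(0)}|^2+9n$. On $A_0\cup A_1$, the target likelihood factor $\exp\{-\frac12\sum_{X_0}(Y_i-h(x_i))^2\}$ lies in $[e^{-\Omega},1]$ under either truth. Let $\pi_0$ be the posterior mass of $A_0$ under $f_s$, and $\pi_1$ that of $A_1$ under $g-f_s$. These masses are at most $e^\Omega$ times the respective ratios in \eqref{e:prod}. On \eqref{e:occam} and $\{\Omega\le T/8\}$, it follows that $\min(\pi_0,\pi_1)\le e^{-T/8}$. Since $\E\Omega=10n$,
\[
\E(\pi_0+\pi_1)\le1+e^{-T/8}+C/K+Cn/T\le4/3
\]
for small $c$. Thus, for some fixed $s$, one of the two expected masses is at most $2/3$.\qed

\subsection{Proof of Corollary~\ref{c:sep}}

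For (a), take $\varepsilon=L\varepsilon_N$. Since $N\varepsilon_N^2=N^{(d-1)/(2\alpha+d-1)}$, the hypotheses of Theorem~\ref{t:all} hold for large $C_L$. By \eqref{e:interp}, the bounds $\|h-f\|_{C^\alpha}\le B+1$ and $\|h-f\|_2\le c_B$ imply $\|h-f\|_{C^1}\le1/20$ for small $c_B$.

For (b), a local polynomial estimator $\widetilde f$ based on the target satisfies $\|\widetilde f-f\|_2\le\rho:=Cn^{-\alpha/(2\alpha+d)}$ with probability at least $1-\delta/2$. Condition on target data in this event. Let $\mathcal V$ be a maximal $\varepsilon_N$-separated subset of $\{h\in\F:\|h-\widetilde f\|_2\le\rho\}$ for the supremum distance on $\{x_1=1/2\}$. The Kolmogorov--Tikhomirov entropy bound gives $\log|\mathcal V|\le C\varepsilon_N^{-(d-1)/\alpha}=CN\varepsilon_N^2$. As $\F$ is uniformly Lipschitz, some $h_*\in\mathcal V$ has $\|h_*-f\|_X\le C\sqrt N\varepsilon_N$. Let $\widehat f$ be the least squares fit to the source data over $\mathcal V$. Comparing its residual sum of squares with that of $h_*$ gives $\|\widehat f-h_*\|_X\le2\|f-h_*\|_X+2Z$, where $Z$ is the largest absolute value of at most $|\mathcal V|$ standard normal variables. With probability at least $1-\delta/2$, we have $Z\le C\sqrt N\varepsilon_N$. Finally, $\|\widehat f-f\|_2\le2\rho$.\qed

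\section{Proofs of the Gaussian lower bounds}

Throughout this appendix, $g$ is as in Definition~\ref{d:reg}, and $\Gamma$ is any number with $\Gamma^2\ge2\|g\|_\HH^2+\|g\|_{X_0}^2$.

\subsection{Proof of Theorem~\ref{t:class}}\label{a:class}

\emph{Step 1: forcing a slope.}
Let $\ell$ be one more than the dimension of the space of polynomials of degree less than $\nu$. Suppose that $\Sigma$ contains $K$ clusters, each with $\ell$ points and diameter at most $Cr$. On each cluster choose weights $\omega_z$ that annihilate these polynomials and satisfy $\sum|\omega_z|=1$. By (i), the resulting functional on $\HH$ has norm at most $Cr^\nu$. By the parallelogram law, the signs of the $K$ functionals can be chosen so that, summing over all clusters,
\begin{equation}\label{e:w}
\Big|\sum_z\omega_zh(z)\Big|\le C\sqrt K\,r^\nu\|h\|_\HH,\qquad h\in\HH.
\end{equation}
For small constants $c_2,c_3$ chosen below, define $M$ and $\eta$ by
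\[
M\Gamma=c_3\sqrt K\,r^{\alpha-\nu},\qquad M\eta=c_2r^\alpha .
\]
Put $x_z=z+\eta\operatorname{sign}(\omega_z)e_1$, with $\operatorname{sign}(0)=1$. Let $X$ contain $\lceil r^{-2\nu}\rceil$ copies of each $x_z$. Assume for now that
\begin{equation}\label{e:cond}
\eta\le t_0,\qquad n\le c_3^2Kr^{-2\nu},\qquad\text{the points }x_z\text{ are }cr\text{-separated}.
\end{equation}
We have $|g(x_z)|\le C\eta$. Let $f$ be a sum of disjoint bumps of width comparable to $r$, centered at the $x_z$ and having heights $Mg(x_z)$. By \eqref{e:bump}, a small $c_2$ ensures that $f\in\F$ and $\|f\|_\infty\le r^\alpha$. Since $f=Mg$ on $X$, comparison with $(Mg,Mg)$ gives
\begin{equation}\label{e:J}
J_X(\bar\mu_0,\bar\mu_1)^{1/2}\le M\Gamma+\sqrt n\,r^\alpha\le2M\Gamma .
\end{equation}
By (ii), $\sum_z\omega_zf(x_z)\ge c_0KM\eta=c_0c_2Kr^\alpha$. On the other hand, Cauchy--Schwarz, \eqref{e:w} and \eqref{e:J} give
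\[
\Big|\sum_z\omega_z(f-\bar\mu_1)(x_z)\Big|+\Big|\sum_z\omega_z\bar\mu_1(z)\Big|\le C\sqrt K\,r^\nu M\Gamma=Cc_3Kr^\alpha .
\]
Choose $c_3$ so that $Cc_3\le c_0c_2/2$. Subtracting, we obtain
\begin{equation}\label{e:slope}
\frac1K\sum_z|\omega_z|\,\frac{|\bar\mu_1(x_z)-\bar\mu_1(z)|}{\eta}\ge\frac{c_0M}2 .
\end{equation}

\emph{Step 2: part (a).}
Partition $\mathbb R^{d-1}$ into cubes of small side $r$. The set $U$ has relative volume at least $\operatorname{vol}(U)/4$ in at least $cr^{1-d}$ of them. Retain a fixed fraction of these cubes at mutual distance at least $r$. In each, choose greedily $\ell$ points of $U$ that are $cr$-separated, and lift them to $\Sigma$. This gives $K\asymp r^{1-d}$ clusters. Take $r\asymp N^{-1/(2\nu+d-1)}$ so that $|X|\le N$. Here $\Gamma$ is constant, so \eqref{e:cond} holds for large $N$, $\eta\to0$, and $M^2\asymp N^\theta$.

By \eqref{e:J}, $\|\bar\mu_j\|_\HH\le CM$ for $j=0,1$. By \eqref{e:slope} and (i), the polynomial $P$ associated with $\bar\mu_1$ at some $z$ satisfies $|\partial_1P(z)|\ge c_0M/2-o(M)$. Inequality \eqref{e:interp} with a small constant $t$ now gives $\|\bar\mu_1\|_2\ge cM$.

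Suppose that $\|\bar\mu_0\|_2/M\to0$ along a subsequence. A further subsequence of $\bar\mu_0/M$ converges weakly in $\HH$, hence pointwise and boundedly. The limit vanishes almost everywhere and is therefore zero. In particular, $\bar\mu_0/M\to0$ on $X_0$. Then \eqref{e:link} gives $\|\bar\mu_1\|_2/M\to0$, a contradiction. Hence, for large $N$,
\begin{equation}\label{e:big}
cM\le\|\bar\mu_0\|_2\le\|\bar\mu_0\|_\infty\le CM .
\end{equation}
Since $R(f,X)\ge\|\bar\mu_0-f\|_2^2$ and $\|f\|_\infty\le1$, part (a) follows.

\emph{Step 3: part (b).}
Put $m=\nu+d/2>2$ and $\lambda=1/\lceil n^{1/(2m)}\rceil$. Step 1 used only (i), (ii) and $|g(x_z)|\le C\eta$. We may therefore apply it with
\[
\Sigma=\{x\in\X:x_1\in\lambda(\mathbb Z+\tfrac12)\},\qquad g(x)=-\frac{\lambda}{2\pi}\sin\frac{2\pi x_1}\lambda,\qquad c_0=\frac2\pi,\qquad t_0=\frac\lambda4 .
\]
Since $\|g\|_{H^m}\le C\lambda^{1-m}$ and $n\le\lambda^{-2m}$, we can take $\Gamma=C\lambda^{1-m}$. Let $r=\lambda/j$ for an integer $j$, and place one cluster of $cr$-separated points in the central half of each grid cube of side $r$ in each hyperplane. Then
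\[
K=\lambda^{-d}j^{d-1},\qquad Kr^{-2\nu}=\lambda^{-2m}j^{2m-1},\qquad\eta/r=Cj^{3/2-m}.
\]
Thus \eqref{e:cond} holds when $j$ exceeds a constant. For $N\ge Cn$, we can choose such a $j$ with $j^{2m-1}\asymp N/n$ and $|X|\le N$.

Partition $\X$ into cubes $Q$ of side $\lambda$. Each contains $j^{d-1}$ clusters together with their displaced points. The embedding of $H^m$ in $C^1$ is compact. Hence, for every $\epsilon>0$, Ehrling's lemma and scaling give
\[
\lambda^d\|\nabla u\|_{L^\infty(Q)}^2\le C_\epsilon\lambda^{-2}\|u\|_{L^2(Q)}^2+\epsilon\lambda^{2m-2}|u|_{H^m(Q)}^2,
\]
where the last term uses the Sobolev--Slobodeckij seminorm. Apply this to $u=\bar\mu_0=\bar\mu_1$ and sum over $Q$. By \eqref{e:slope} and Jensen's inequality, the left side sums to at least $cM^2$. By \eqref{e:J}, the last term sums to at most $C\epsilon M^2$. A small $\epsilon$ yields
\[
\|\bar\mu_0\|_2^2\ge cM^2\lambda^2\ge c\,j^{2m-1}r^{2\alpha}.
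\]
Since $\|f\|_2\le r^\alpha$, for large $j$ we get $R(f,X)\ge c\lambda^{2\alpha}j^{2m-1-2\alpha}$. This is the stated bound.\qed

\subsection{Proofs of Theorem~\ref{t:ind} and Corollary~\ref{c:ex}}\label{a:ind}

\begin{proof}[Proof of Theorem~\ref{t:ind}]
For the upper bound, let $h$ attain the inner minimum defining $\Phi_N$ at $Z=X$. Then $\|\bar\mu_0\|_\HH^2\le J_X(h,h)\le C\{\Phi_N(f;\X)^2+1\}$. Combine this with \eqref{e:var}.

For the lower bound, fix $Z\subset\Sigma$ with $|Z|\le N$, and let $\Phi^2$ be the inner minimum at $Z$. Put
\[
L=\lceil\log_2N\rceil,\qquad M=\frac{\Phi}{6\Gamma L},\qquad c_4=\frac{c_0}4\min\{1,t_0\},\qquad G=J_\varnothing^{1/2}.
\]
We may assume that $\Phi/L^q$ exceeds a large constant, so that $M$ and $\Phi$ do too. Starting from $\mathbf h^0=0$, we construct pairs $\mathbf h^j=(h_0^j,h_1^j)$, for $j\le L$, and continue as long as
\begin{equation}\label{e:lip}
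\|f-h_1^j\|_\Lip\le c_4M .
\end{equation}
This holds for $j=0$. Suppose that it holds for some $j<L$. For $z\in Z$, put $\rho_z=|(f-h_1^j)(z)|$ and $t=2\rho_z/(c_0M)\le t_0$. At $z\pm te_1$ we have $\pm Mg\ge2\rho_z$ and $|f-h_1^j|\le3\rho_z/2$. The intermediate value theorem gives a point $x_z$ with
\[
|x_z-z|\le\frac{2\rho_z}{c_0M},\qquad f(x_z)=h_1^j(x_z)+Mg(x_z).
\]
Let $X=(x_z)_{z\in Z}$, and let $\mathbf h^{j+1}$ minimize $J_X$. Comparison with $\mathbf h^j+M(g,g)$ and induction show that
\begin{equation}\label{e:lin}
G(\mathbf h^{j+1})\le J_X(\mathbf h^{j+1})^{1/2}\le G(\mathbf h^j)+M\Gamma\le B:=G(0)+\Phi/6 .
\end{equation}
If \eqref{e:lip} also holds for $j+1$, moving from $x_z$ back to $z$ gives
\[
\|f-h_1^{j+1}\|_Z\le B+\tfrac12\|f-h_1^j\|_Z .
\]
If \eqref{e:lip} held for all $j\le L$, we would obtain $\|f-h_1^L\|_Z\le2B+\|f\|_\infty$ and $\|h_1^L\|_\HH\le B$. Then $\Phi\le\Phi/2+3G(0)+\|f\|_\infty$, which is false for large $\Phi$.

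Consider the design at the first failure of \eqref{e:lip}. Its expected posterior means satisfy $\|f-\bar\mu_1\|_\Lip>c_4M$ and, by \eqref{e:lin}, $\|\bar\mu_0\|_{C^\nu}\le CB\le CLM$. Identity \eqref{e:link} gives $\|\bar\mu_1\|_\Lip\le C(\|\bar\mu_0\|_\Lip+1)$, so $\|\bar\mu_0\|_\Lip\ge cM$. Apply \eqref{e:interp} with $t^{\nu-1}$ a small constant multiple of $1/L$. This gives $\|\bar\mu_0\|_2\ge cMt^{1+d/2}\ge c\Phi/L^q$. Subtract $\|f\|_2$ and take the supremum over $Z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:ex}]
For (a), take $\Sigma$ through $x_*$ and put $r=N^{-1/(2\nu)}$. Let $Z$ repeat the points $x_*+ire_2$, for $i=-1,0,\dots,\lceil\nu\rceil-1$, equally often and with $|Z|\asymp N$. The finite difference of order $\lceil\nu\rceil$ on these points has modulus $2r$ at $f$, because $f$ agrees with an affine function except at $i=-1$. At $h\in\HH$, its modulus is at most $Cr^\nu\|h\|_\HH$. Hence $2r\le CN^{-1/2}(\|h\|_\HH+\|f-h\|_Z)$, and $\Phi_N(f;\Sigma)^2\ge cNr^2$.

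Conversely, multiply $|x-x_*|$ by a smooth cutoff equal to one on $\X$. Its Fourier transform is $O((1+|\omega|)^{-d-1})$. Truncation to $|\omega|\le1/r$ gives $h$ with $\|f-h\|_\infty\le Cr$ and $\|h\|_\HH^2\le Cr^{2-2\nu}$. Thus $\Phi_N(f;\X)^2\le CNr^2$, and Theorem~\ref{t:ind} applies.

For (b), the paths are almost surely $C^1$ because $\nu>1$. Take a grid of spacing $r\asymp N^{-1/(2\nu+d-1)}$ in $\Sigma$, with $K\asymp r^{1-d}$ points, each repeated $p\asymp r^{-2\nu}$ times. The Mat\'ern Gram matrix of $r$-separated points satisfies $\mathbf K\succeq cr^{2\nu}\mathbf I$ \citep[Theorem~12.3]{wendland}. If $\mathbf f$ is the vector of grid values, then
\[
\Phi_N(f;\Sigma)^2\ge\mathbf f^\top(\mathbf K+\mathbf I/p)^{-1}\mathbf f\ge c\,\mathbf f^\top\mathbf K^{-1}\mathbf f .
\]
The last quadratic form has the $\chi^2_K$ distribution and falls below $K/2$ with probability at most $e^{-K/16}$. These probabilities are summable over $N$. The Borel--Cantelli lemma and Theorem~\ref{t:ind} complete the proof.
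\end{proof}

\subsection{Proof of Theorem~\ref{t:rl}}\label{a:rl}

Take $f$, $X$ and $M\asymp N^{\theta/2}$ from Step 2 of Appendix~\ref{a:class}. By \eqref{e:big}, after replacing $f$ by $-f$ if necessary, $\bar\mu_0\ge cM$ on a set of volume at least $c$. At each point, $\mu\ge\bar\mu_0$ with probability at least $1/2$. Since $f$ and $\sigma$ are bounded, (a) follows.

For (b), choose $y_0$ with $|\bar\mu_0(y_0)|\ge cM$. Since $\|\bar\mu_0-f\|_X^2\le J_X(0)\le n+|X|$, some $y_1\in X$ has $|\bar\mu_0(y_1)|\le C$. Let rewards be standard normal and independent of successors, and define
\[
P(\cdot\mid x)=\tfrac12\{1+f(x)\}\delta_{y_0}+\tfrac12\{1-f(x)\}\delta_{y_1}.
\]
Then $Q_*=0$. The Bellman image of $Q$ is $\frac\gamma2\{Q(y_0)+Q(y_1)\}+\frac\gamma2\{Q(y_0)-Q(y_1)\}f$, which has $C^\alpha$ norm at most $\gamma\|Q\|_\infty$.

Define $\mathbf W_{ji}=w_i(y_j)$, $\mathbf E_{ij}=\mathbf 1\{S_i'=y_j\}$, and the $2\times2$ matrix $\mathbf A=\gamma\mathbf W\mathbf E$. By \eqref{e:fqi}, the vectors $v_e=(\widehat Q_e(y_0),\widehat Q_e(y_1))^\top$ satisfy $v_e=v_1+\mathbf Av_{e-1}$, where
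$v_1=\mathbf W\mathbf r-\beta\mathbf A(\sigma(y_0),\sigma(y_1))^\top$ and $\mathbf r$ is the reward vector. Moreover,
\[
\E\operatorname{tr}\mathbf A=\frac\gamma2\sum_i\{w_i(y_0)+w_i(y_1)\}+\frac\gamma2\{\bar\mu_0(y_0)-\bar\mu_0(y_1)\}.
\]
The weights do not depend on $f$. Thus one of the choices $\pm f$ gives $|\E\operatorname{tr}\mathbf A|\ge c\gamma M$. By \eqref{e:var}, $\operatorname{Var}(\operatorname{tr}\mathbf A)\le C\gamma^2$. With probability at least $1-C/M^2$, the matrix $\mathbf A$ therefore has an eigenvalue $\lambda$ with $|\lambda|\ge c\gamma M>1$. Let $u$ be a corresponding left eigenvector. Then $u^\top\mathbf W\ne0$. Since $\mathbf r$ is Gaussian and independent of $\mathbf A$, we have $u^\top v_1\ne0$ almost surely. Finally, $u^\top v_e=u^\top v_1(\lambda^e-1)/(\lambda-1)$ diverges geometrically.\qed

\section{Proofs of calibration and optimality}\label{a:tree}

The following counting lemma is in the spirit of the discrete Remez inequality of \citet{yomdin}. Its constants do not depend on $b$.

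\begin{lemma}[Cells near the zeros of a polynomial]\label{l:nodal}
Split a cube $Q$ into $b^d$ equal children $S$, and let $0\ne P\in\mathcal P$. Call $S$ \emph{nodal} if $\inf_S|P|\le\frac12\sup_S|P|$. At most $Cb^{d-1}$ children are nodal, and every other child satisfies $\inf_S|P|\ge cb^{-D}\|P\|_Q$.
\end{lemma}

\begin{proof}
Rescaling $S$ to the unit cube and bounding coefficients gives $\sup_Q|P|\le Cb^D\sup_S|P|$. This proves the second claim. For the first, let $Q$ be the unit cube. On a nodal child, some partial derivative satisfies $\sup_S|\partial_iP|\ge b\sup_S|P|/(2d)>0$. By equivalence of norms, $|\partial_iP|$ is at least half of its supremum on a fixed fraction of $S$. That fraction lies in
\[
E_i=\{x\in Q:\ \partial_iP(x)\ne0,\ \ |\partial_iP(x)|\ge b|P(x)|/(4d)\}.
\]
For a nonconstant univariate polynomial of degree at most $D$, the ratio $|P'/P|$ is at most $D$ divided by the distance to the nearest complex root. Hence $E_i$ meets each line in direction $i$ in length at most $8dD^2/b$. Fubini's theorem gives $\operatorname{vol}(\bigcup_iE_i)\le C/b$, and the count follows.
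\end{proof}

\subsection{Proof of Theorem~\ref{t:tree}}

\emph{Step 1: decomposition of the error.}
Fix $x$, write $w_i=w_i(x)$ and $\sigma=\sigma(x)$, and put $\Lambda(h)=h(x)-\sum_iw_ih(x_i)$. For $Q\in\mathcal Q_j$, write $a_Q=a_j$. Define $\lambda_Q\in\mathcal P$ by $\langle\lambda_Q,P\rangle_Q=\Lambda(P\mathbf 1_Q)$ for all $P\in\mathcal P$, and put $e_Q=a_Q\|\lambda_Q\|_Q$. Under the prior, the prediction error has variance $\sigma^2$ and is uncorrelated with each $Y_i$. These two facts read
\begin{equation}\label{e:normal}
\sigma^2=\sum_Qe_Q^2+\sum_iw_i^2,\qquad w_i=\sum_{Q\ni x_i}a_Q^2\lambda_Q(x_i).
\end{equation}
Let $f_Q$ be the degree-$D$ Taylor polynomial of $f$ at the center of $Q$, minus that of its parent when $j>j_0$. Then $f=\sum_Qf_Q\mathbf 1_Q$ uniformly, and $\|f_Q\|_Q/a_Q\le C_bb^{-(j-j_0)(\alpha-\nu)}$. Here and below, $C_b$ may depend on $b$ but not on $j_0$. Therefore
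\begin{equation}\label{e:bias}
|\E_f\mu(x)-f(x)|=|\Lambda(f)|\le C_b\sum_{j\ge j_0}b^{-(j-j_0)(\alpha-\nu)}\sum_{Q\in\mathcal Q_j}e_Q .
\end{equation}

\emph{Step 2: a recursion on the tree.}
Constants in this step do not depend on $b$. Let $Q$ have level greater than $j_0$, with $x\notin Q$. Let $n_Q$ be its number of design points, and define
\[
\mathcal E_Q=\sum_{Q'\subseteq Q}e_{Q'}^2+\sum_{x_i\in Q}w_i^2,\qquad
t_Q=\min\{1,n_Qa_Q^2\},\qquad Z_Q=\sqrt{t_Q\mathcal E_Q}.
\]
We have $e_Q\le\sqrt{\mathcal E_Q}$ and $e_Q\le Ca_Q\sum_{x_i\in Q}|w_i|\le Ca_Q\sqrt{n_Q\mathcal E_Q}$. Hence $e_Q\le CZ_Q$. We claim that the children $S$ of $Q$ satisfy
\begin{equation}\label{e:rec}
\sum_SZ_S\le C_*b^{\,s}Z_Q,\qquad s=\max\{(d-1)/2,\ D-\nu\}.
\end{equation}
Put $P=\sum_{Q'\supseteq Q}a_{Q'}^2\lambda_{Q'}\in\mathcal P$. For $x_i\in S$, equation \eqref{e:normal} becomes
\begin{equation}\label{e:split}
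w_i=P(x_i)+\sum_{Q'\subseteq S,\ Q'\ni x_i}a_{Q'}^2\lambda_{Q'}(x_i).
\end{equation}
Multiply by $w_i$ and sum over $x_i\in Q$. For $Q'\subseteq Q$ and $P'\in\mathcal P$, we have $\sum_{x_i\in Q'}w_iP'(x_i)=-\langle\lambda_{Q'},P'\rangle_{Q'}$, because $x\notin Q'$. It follows that
\begin{equation}\label{e:energy}
\sum_S\mathcal E_S=-\langle\lambda_Q,P\rangle_Q\le e_Q\|P\|_Q/a_Q .
\end{equation}
If $P=0$, this proves \eqref{e:rec}. Assume that $P\ne0$. By Cauchy--Schwarz and the geometric decay of the amplitudes, the sum in \eqref{e:split} has modulus at most $Ca_S\sqrt{\mathcal E_S}$. If $n_S\ge1$, some $x_i\in S$ has $|w_i|\le\sqrt{\mathcal E_S/n_S}$. Thus $\inf_S|P|\le Ca_S\sqrt{\mathcal E_S/t_S}$, and so
\[
Z_S\inf_S|P|\le Ca_S\mathcal E_S .
\]
This inequality also holds when $n_S=0$. By Lemma~\ref{l:nodal} and \eqref{e:energy},
\[
\sum_{S\text{ not nodal}}Z_S\le Cb^D\,\frac{a_S}{a_Q}\,e_Q\le Cb^{D-\nu}Z_Q .
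\]
For the nodal children, use $t_S\le t_Q$, $\sum_S\mathcal E_S\le\mathcal E_Q$ and Cauchy--Schwarz to obtain $\sum_{S\text{ nodal}}Z_S\le Cb^{(d-1)/2}Z_Q$. This proves \eqref{e:rec}.

\emph{Step 3: parts (a) and (b).}
Given $\epsilon>0$, choose $b$ with $b^\epsilon\ge C_*$. By independence, $e_Q=0$ outside the level-$j_0$ cube containing $x$. At each level, the cube containing $x$ has $e_Q\le\sigma$. Every other relevant cube is, or descends from, a sibling $S$ of such a cube. There are fewer than $b^d$ such siblings per level, and each has $Z_S\le\sigma$. Iterating \eqref{e:rec} gives
\begin{equation}\label{e:level}
\sum_{Q\in\mathcal Q_j}e_Q\le C_b\,\sigma\,b^{(s+\epsilon)(j-j_0)}.
\end{equation}
In case (a), $\alpha-\nu>s$ because $D<\alpha$. For $\epsilon<\alpha-\nu-s$, substituting \eqref{e:level} into \eqref{e:bias} gives a convergent geometric series, which proves (a).

In case (b), $s=(d-1)/2$. Besides \eqref{e:level}, we have
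$\sum_{Q\in\mathcal Q_j}e_Q\le Ca_j(1+\sum_i|w_i|)\le Cb^{-j\nu}\sqrt{n+N}$ by \eqref{e:var}. Hence \eqref{e:bias} is at most
\[
C_b\sum_{j\ge0}\min\big\{b^{j(\nu+s+\epsilon-\alpha)},\ b^{-j\alpha}\sqrt{n+N}\big\}\le C(n+N)^{\frac12\{1-\alpha/(\nu+s+\epsilon)\}} .
\]
Since $1<\alpha\le\nu+s$, we have $1-\alpha/(\nu+s+\epsilon)\le\theta+\epsilon$. Squaring and adding the bounded variance proves (b).

\emph{Step 4: part (c).}
Every $h\in\HH$ has a uniformly convergent expansion $h=\sum_Qa_Qh_Q\mathbf 1_Q$, with $h_Q\in\mathcal P$ and $\sum_Q\|h_Q\|_Q^2=\|h\|_\HH^2$. Let $Q_j(x)$ be the level-$j$ cube containing $x$. The averages of $h$ over $Q_j(x)$ converge to $h(x)$, so no nonzero $h$ vanishes almost everywhere.

For small $c>0$, the set
\[
F=\{t\in(0,1):\ \operatorname{dist}(t,b^{-j}\mathbb Z)\ge cb^{-j\nu/\nu'}\text{ for all }j\ge0\}
\]
has positive measure, by a union bound. Take $t_*\in F$, $\Sigma=\{t_*\}\times F^{d-1}$ and $g(x)=x_1-t_*$. Since $D\ge1$, we have $g\in\HH$, and (ii) holds.

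To verify (i), let $x\in\Sigma$ and $\|h\|_\HH\le1$. The derivatives of order $i$ of $a_jh_{Q_j(x)}$ at $x$ are $O(b^{-j(\nu-i)})$. Let $P$ be the convergent sum over $j$ of their Taylor terms of degree less than $\nu'$. For $y\ne x$, let $J$ be the last level with $y\in Q_J(x)$. Then
\[
cb^{-(J+1)\nu/\nu'}\le|y-x|\le\sqrt d\,b^{-J}.
\]
Levels $j\le J$ contribute at most $C\sum_jb^{-j\nu}(b^j|y-x|)^{\nu'}\le C|y-x|^{\nu'}$ to $|h(y)-P(y)|$. Levels $j>J$ contribute at most $C_bb^{-J\nu}\le C_b|y-x|^{\nu'}$ to each of $h(y)$ and $P(y)$. This proves (i).\qed

\subsection{Proofs of Corollaries~\ref{c:sharp} and~\ref{c:safe}}

\begin{proof}[Proof of Corollary~\ref{c:sharp}]
Theorem~\ref{t:class}(a) gives the lower bound. For the upper bound, use \eqref{e:tree} with $j_0=0$ and a parameter $\nu_1>\nu$. This prior is $\nu$-regular by Theorem~\ref{t:tree}(c). If $\alpha>\nu+(d-1)/2$, take $\nu_1<\alpha-(d-1)/2$. Theorem~\ref{t:tree}(a) and \eqref{e:var} then bound $R_N$ uniformly in $N$. Otherwise, apply Theorem~\ref{t:tree}(b) and let $\nu_1\downarrow\nu$ and $\epsilon\downarrow0$.
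\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:safe}]
By Theorem~\ref{t:tree}(a) and \eqref{e:var}, the Gaussian variable $\mu(x)-f(x)$ has mean at most $\kappa\sigma(x)$ in modulus and variance at most $\sigma^2(x)$. This gives the tail bound and shows that the mean squared error is at most $(1+\kappa^2)\sigma^2(x)$.

Suppose that the pooled design contains a regular grid of $N'$ points, and that $N'b^{-jd}$ exceeds a large constant for some $j\ge j_0$. The normalized Gram matrix of an orthonormal basis of $\mathcal P$ on the grid points of $Q_j(x)$ is then close to the identity. Polynomial least squares on these points therefore gives weights $v_i$ that reproduce $\mathcal P$ at $x$, with $\sum|v_i|\le C$ and $\sum v_i^2\le Cb^{jd}/N'$. This predictor is exact on levels up to $j$ in \eqref{e:tree}. Hence
\[
\sigma^2(x)\le C\big(a_{j+1}^2+b^{jd}/N'\big).
\]
For the target grid, take $N'=n$ and $j=j_0$. For the source grid, choose $j$ with $b^{j-j_0}\asymp(N'/n)^{1/(2\nu+d)}$. These choices give the two stated bounds.
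\end{proof}

\end{document}
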